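\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\OU}{\mathbb{O}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\pf}{\noindent{Proof.}\quad}
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}

\title{Generic Observability of Scalar Memory Mean-Field Processes
from Their Marginal Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{Abstract}

A process $X(\cdot)$ with memory has two macroscopic descriptions: the
segment of its one-time laws $M(t)=\Law(X(t))$, and the law of its path
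segment. Snapshots of a population show the first, while its future
depends on the second. We study when the first determines the second.

\begin{itemize}
\item We consider scalar equations with additive Brownian noise, one
delay $\delta$ in the state and memory $\delta$ in the law. The drift is
linear in $X(t)$, plus a bounded smooth term which averages at a
prescribed rate as $X(t)\to+\infty$. After a Baire-generic smooth
perturbation of the drift, the one-time laws on any interval of length
$3\delta$ in $[0,\infty)$ determine the law of the path on that interval.

\item If, in addition, the drift does not involve the law, then
\emph{one} marginal $M(t)$ with $t\geq3\delta$ determines the law of the
whole path $(X(s))_{s\geq0}$. From time $3\delta$ on, the infinite
Fokker--Planck hierarchy of such an equation therefore closes exactly at
its first member. The closure is not explicit.

\item For scalar linear equations with distributed delay and additive
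mean-field forcing, the marginals at all times together determine the law
of the solution. This holds for almost every value of two gain
parameters, if the initial segment has an exponential moment.
\end{itemize}

\section{Introduction}

This paper is concerned with memory mean-field equations of the form
\begin{equation}\label{main}
\left\{
\begin{array}{ll}
dX(t)&=\big[-\kappa X(t)+f(X(t-\delta))+c(t,X(t),X(t-\delta),M(t),M_t)\\
&\qquad+\,h(X(t),X(t-\delta))\big]dt+dB(t);\quad t\geq0,\\
X(t)&=\xi(t);\quad t\in[-\delta,0].
\end{array}
\right.
\end{equation}
Here $\delta>0$ and $\kappa\in\R$ are constants, and $B$ is a
one-dimensional Brownian motion. The initial segment $\xi$ is any
continuous process independent of $B$ with $\E[\sup|\xi|^2]<\infty$. We
write
\[
M(t)=\Law(X(t)),\qquad M_t=\{M(t-s)\}_{s\in[0,\delta]},\qquad
X_t=\{X(t-s)\}_{s\in[0,\delta]}.
\]
The functions $f$ and $c$ describe the model, and $h$ is a perturbation.
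Distances between laws are measured as in Agram and \O ksendal \cite{AO}.

\begin{definition}
For a finite signed measure $m$ on $\R$ with Fourier transform $\hat m$,
and for a segment $\bar m$ of such measures, put
\[
\|m\|^2_{\mathcal M}=\int_\R|\hat m(y)|^2e^{-y^2}dy,\qquad
\|\bar m\|^2_{\mathcal M^\delta}=\int_0^\delta\|\bar m(s)\|_{\mathcal M}^2ds.
\]
\end{definition}

The approach of \cite{AO} to optimal control treats $M(t)$ as a state
variable, whose derivative $M'(t)$ enters the Hamiltonian. It also uses
the one symbol $M_t$ for the segment of laws and for the law $\Law(X_t)$
of the segment. These are different objects. The first is a curve of
measures on the line. The second is a measure on a function space, which
holds all correlations between different times. Accordingly, dynamic
programming for path-dependent mean-field problems has been developed on
laws of paths, see \cite{CGKPR,WZ}.

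The same obstacle appears in statistical physics. The Fokker--Planck
equation for $M(t)$ contains the joint law of $X(t)$ and $X(t-\delta)$
\cite{GLL}. The equation for that law contains a three-time law, and so on
without end \cite{LK}. For equations without noise, the evolution of
densities is the subject of the monograph \cite{LMTT}.

We ask whether the marginals have actually lost the missing information.
For generic $h$, the answer is no, under the following hypothesis.

\begin{assumption}\label{A}
The function $f$ is smooth, and bounded together with all its derivatives.
For probability measures $m$ and segments $\bar m$ of probability measures,
\[
c=c_0(t,m,\bar m)+\partial_xc_1(t,x,y,m,\bar m)+c_2(t,x,y,m,\bar m),
\]
where:
\begin{description}
\item[(i)] $c_0,c_1,c_2$ and each of their derivatives in $(x,y)$ are bounded;
\item[(ii)] these functions, and their derivatives in $(x,y)$ of order at
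most two, are uniformly Lipschitz in $(t,m,\bar m)$ for the norms above;
\item[(iii)] $|c_2|\leq K(1+x^+)^{-1/2}$, where $K$ may depend on a bound
for the second moments of $m$ and of the measures $\bar m(s)$.
\end{description}
\end{assumption}

The following drifts, and their sums, are covered.
\begin{itemize}
\item The Mackey--Glass drift $-\kappa x+\theta y/(1+y^{10})$ and the Ikeda
drift $-\kappa x+\theta\sin y$.
\item Any function of $(x,y)$ which is periodic in $x$ and bounded together
with all its derivatives, such as the delayed phase coupling $\sin(x-y)$.
\item Interactions with the past of the population, such as
$\int_0^\delta\int k(x-x')\,\bar m(s)(dx')\,ds$ with $k(x)=xe^{-x^2/4}$.
\end{itemize}

Let $\mathcal B$ be the Fr\'echet space of smooth functions on $\R^2$ which
vanish at infinity together with all their derivatives, with the uniform
norms $\|\cdot\|_{C^q}$, $q\geq0$. Our main result, Theorem \ref{T}, gives a
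dense $G_\delta$ set of $h\in\mathcal B$ for which the following holds,
simultaneously for all initial segments and all $t\geq3\delta$:
\begin{itemize}
\item the laws $\{M(s)\}_{s\in[t-3\delta,t]}$ determine the law of
$\{X(s)\}_{s\geq t-3\delta}$;
\item if $c$ does not depend on $(m,\bar m)$, then the single measure $M(t)$
determines the law of $\{X(s)\}_{s\geq0}$.
\end{itemize}

The proof shows where the information is kept. The high frequencies of
$M(t)$ carry the joint law of $X(t)$, $X(t-\delta)$ and $X(t-2\delta)$. Given
the last two values, a very large value of $X(t)$ forces the path on
$[t-2\delta,t-\delta]$ to follow a curve, which a small and remote change of
the drift can select. The tails thus evaluate the density of the path law
along these curves. These values in turn determine the law of the path one
delay earlier.

The result has limits. It is a statement of Baire category, and it does not
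decide a prescribed equation, such as the Mackey--Glass equation with $h=0$.
It gives no quantitative stability, it does not cover jumps or multiplicative
noise, and we do not claim that $3\delta$ is optimal. The statement about a
single marginal can fail without the perturbation, and also without the noise
(Example \ref{E}). For linear equations, with jumps allowed, Theorem \ref{L}
gives an almost-everywhere result on an infinite time window.

\medskip
We now compare with earlier work. That a generic scalar signal determines a
state goes back to Takens \cite{Ta}, for deterministic systems of finite
dimension. Botvinick-Greenhouse et al.\ \cite{BOMY} lift his theorem to
measures, using the \emph{joint} law of several delay coordinates. Closest to
our question is the ensemble observability of Zeng et al.\ \cite{ZWEA}. They
recover the initial law of a finite-dimensional linear system from the whole
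flow of output marginals, by tomography and by moments. Van Handel \cite{vH}
studies observability from the law of an observation process. Zheng and Sun
\cite{ZS} represent the density of a delay equation by means of auxiliary
equations without delay. Gy\"ongy's theorem \cite{Gy} yields a diffusion with
the same marginals as $X$, but its drift is computed from the law of $X$. We
know of no earlier result in which one scalar marginal of a delay equation
determines its law on path space.

Section 2 collects notation and two compactness lemmas. In Section 3 we pass
from one time to three times. In Section 4 we pass from three times to the
whole segment, and prove the main theorem. Section 5 treats the Fokker--Planck
equation, control and estimation, and linear equations.

\section{Generalities}

\begin{description}
\item[a)] We begin with the spaces that will be needed.
\end{description}
Fix $\kappa$, $f$ and a sequence of numbers $K_j\geq1$, $j\geq0$.
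\begin{itemize}
\item $\mathbf C=C([0,\delta])$. On $\mathbf C$, $\W_a$ is Wiener measure from
$a$, and $\W_{a,a'}$ is the law of the Brownian bridge from $a$ to $a'$. The
law of the process $dY=-\kappa Yds+dB$ with $Y(0)\sim\pi$ is $\OU_\pi$, or
$\OU_a$ if $Y(0)=a$. The norm of $L^p(0,\delta)$ is $\|\cdot\|_p$.

\item $\mathcal I_n$ is the set of probability measures $\rho$ on $\mathbf C$
whose time-zero marginal $\pi$ has second moment at most $n$, and for which
$\rho\ll\OU_\pi$ and $\|d\rho/d\OU_\pi\|_{L^2(\OU_\pi)}\leq n$. It carries the
weak topology. We put $\mathcal I=\bigcup_n\mathcal I_n$.

\item $\mathcal C_n$ is the set of functions
$c=c_0(s)+\partial_xc_1(s,x,y)+c_2(s,x,y)$ on $[0,2\delta]\times\R^2$ such that,
for $i=0,1,2$ and all $j,s,s'$,
\[
\|c_i(s)\|_{C^j}\leq nK_j,\qquad \|c_i(s)-c_i(s')\|_{C^2}\leq n|s-s'|,\qquad
|c_2|\leq n(1+x^+)^{-1/2}.
\]
It is compact for locally uniform convergence, by the Arzel\`a--Ascoli theorem.
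We put $\mathcal C=\bigcup_n\mathcal C_n$.
\end{itemize}

\begin{lemma}\label{I}
Each $\mathcal I_n$ is compact. If $dY=(-\kappa Y+v)ds+dB$ on $[0,\delta]$, with
$v$ bounded and progressively measurable and $\E[Y(0)^2]<\infty$, then
$\Law(Y)\in\mathcal I$.
\end{lemma}

\pf The measures $\OU_\pi$ in question are tight, and
$\rho(A)\leq n\,\OU_\pi(A)^{1/2}$, so $\mathcal I_n$ is tight. The condition on
the density says that $|\int\Phi\,d\rho|\leq n\|\Phi\|_{L^2(\OU_\pi)}$ for all
bounded continuous $\Phi$. This passes to weak limits, as does the moment bound.
For the second claim, Girsanov's theorem gives a probability $Q$ under which
$Y\sim\OU_\pi$, with $d\mathbb P/dQ\in L^2(Q)$. Apply the Cauchy--Schwarz
inequality. \epf

\begin{description}
\item[b)] Next we consider the equation in which the law has been frozen.
\end{description}
For $\rho\in\mathcal I$, $c\in\mathcal C$ and a bounded Lipschitz function $h$,
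let
\begin{equation}\label{frozen}
\begin{array}{l}
dX(s)=b(s,X(s),X(s-\delta))ds+dB(s);\quad s\in[0,2\delta],\\[2pt]
b(s,x,y)=-\kappa x+f(y)+c(s,x,y)+h(x,y).
\end{array}
\end{equation}
The initial path $Y(s)=X(s-\delta)$, $s\in[0,\delta]$, has law $\rho$ and is
independent of $B$. We write $\E^{\rho,c,h}$ for the expectation, and put
\[
\mathbf X_1=X(2\delta),\qquad \mathbf X_2=(X(2\delta),X(\delta)),\qquad
\mathbf X_3=(X(2\delta),X(\delta),X(0)).
\]

\begin{definition}
Let $\mathcal K$ be a compact set of triples
$(\rho^1,\rho^2,c)\in\mathcal I_n\times\mathcal I_n\times\mathcal C_n$ with
$\rho^1\neq\rho^2$. We say that $h$ \emph{separates $\mathcal K$ at level $j$}
if, for every triple in $\mathcal K$, the laws of $\mathbf X_j$ under
$(\rho^1,c,h)$ and $(\rho^2,c,h)$ differ. The set of such $h\in\mathcal B$ is
denoted by $\mathcal O_j(\mathcal K)$.
\end{definition}

\begin{lemma}\label{cont}
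Let $h_k\to h$ locally uniformly, with a common bound and a common Lipschitz
constant.
\begin{description}
\item[(i)] If $(\rho_k,c_k)\to(\rho,c)$ in $\mathcal I_n\times\mathcal C_n$, the
solutions of \eqref{frozen} can be realized with the same $B$ so that they
converge uniformly on $[-\delta,2\delta]$, almost surely.
\item[(ii)] If $h$ separates $\mathcal K$ at level $j$, then so does $h_k$ for
large $k$. In particular, $\mathcal O_j(\mathcal K)$ is open.
\end{description}
\end{lemma}

\pf For (i), take a Skorokhod representation of the initial paths which is
independent of $B$, and use Gronwall's inequality pathwise. If (ii) fails, then
for infinitely many $k$ some triple in $\mathcal K$ gives equal laws under $h_k$.
By (i), a limit point of these triples gives equal laws under $h$. \epf

\section{From one time to three times}

In this section $h\in\mathcal B$ and $n$ are fixed. All constants are uniform in
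$(\rho,c)\in\mathcal I_n\times\mathcal C_n$. The first lemma is an integration by
parts in the manner of Bismut \cite{Bi}.

\begin{lemma}\label{phase}
Let $A$ be a bounded functional on $C([-\delta,2\delta])$ with bounded Fr\'echet
derivatives of all orders. Let $\Lambda(X)=k_1X(s_1)+k_2X(s_2)$, with
$k_i\in\R$ and $s_i\in[0,2\delta]$, and let $|\Lambda|$ be the standard deviation
of $\Lambda(B)$. Then, for every integer $p\geq1$,
\[
|\E[A(X)e^{i\Lambda(X)}]|\leq C_p(1+|\Lambda|)^{-p},
\]
where $C_p$ depends on $A$ only through the stated bounds.
\end{lemma}

\pf Choose a deterministic $\ell$, zero on $[-\delta,0]$, with
$\int\dot\ell^2ds=1$ and $\Lambda(\ell)=|\Lambda|$. Put $X^\theta=X+\theta\ell$
and
\[
v_\theta(s)=\theta\dot\ell(s)+b(s,X(s),X(s-\delta))
-b(s,X^\theta(s),X^\theta(s-\delta)).
\]
Let $\mathcal E_\theta=\exp(-\int v_\theta\,dB-\frac12\int v_\theta^2ds)$. Under
$\mathcal E_\theta\mathbb P$, the process $X^\theta$ has the law of $X$. Hence
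\[
e^{-i\theta|\Lambda|}\,\E[A(X)e^{i\Lambda(X)}]
=\E[A(X^\theta)\,\mathcal E_\theta\,e^{i\Lambda(X)}].
\]
For $|\theta|\leq1$, the process $v_\theta$ and each of its $\theta$-derivatives
are bounded in $L^2(ds)$ by deterministic constants. We may therefore
differentiate $p$ times at $\theta=0$, and the right-hand side stays bounded.
\epf

The next lemma shows that a small ripple in the drift records the delayed state
in the Fourier transform of the present law.

\begin{lemma}\label{read}
Let $j\in\{1,2\}$ and $\tau=(3-j)\delta$. Let $F=\psi(\mathbf X_j)$ with
$\psi\in C_c^\infty(\R^j)$, let $\varphi\in C_c^\infty(\R^2)$, and let $q\geq2$ be
an integer. Put
\[
h_k(x,y)=h(x,y)+k^{-q}\sin(kx)\varphi(x,y).
\]
If $(\rho_k,c_k)\to(\rho,c)$ in $\mathcal I_n\times\mathcal C_n$ along a sequence
$k\to\infty$, then
\[
k^{q+1}\,\E^{\rho_k,c_k,h_k}\big[Fe^{ikX(\tau)}\big]\longrightarrow
-\E^{\rho,c,h}\big[F\,\varphi(X(\tau),X(\tau-\delta))\big].
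\]
\end{lemma}

\pf Write $\E_k=\E^{\rho_k,c_k,h}$, $\varphi_s=\varphi(X(s),X(s-\delta))$ and
$L_k=\int_0^{2\delta}\sin(kX(s))\varphi_s\,dB(s)$. The Girsanov density which
changes $h$ into $h_k$ equals $1+k^{-q}L_k+O(k^{-2q})$ in $L^1$. By Lemma
\ref{phase}, $\E_k[Fe^{ikX(\tau)}]=O(k^{-q-2})$. So it suffices to find the limit
of $k\,\E_k[Fe^{ikX(\tau)}L_k]$.

Let $D$ be the Malliavin derivative with respect to $B$, see \cite{Nu}. Then
$J(s,r)=D_sX(r)$ vanishes for $r<s$, and
\[
J(s,r)=1+\int_s^r\big[b_x\,J(s,v)+b_y\,J(s,v-\delta)\big]dv;\quad r\geq s,
\]
where $b_x,b_y$ are evaluated at $(v,X(v),X(v-\delta))$. By Gronwall's inequality,
$J(s,r)$ and $D_sF$ are functionals of $X$ of the kind allowed in Lemma
\ref{phase}, uniformly in $s,r$. The duality formula gives
\[
k\,\E_k[Fe^{ikX(\tau)}L_k]=\frac{k}{2i}\int_0^{2\delta}
\E_k\Big[\big(ikFJ(s,\tau)+D_sF\big)\varphi_s
\big(e^{ik(X(\tau)+X(s))}-e^{ik(X(\tau)-X(s))}\big)\Big]ds.
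\]
For the first exponential we have $|\Lambda|\geq k\sqrt\tau$, so its contribution
tends to zero. For the second, $|\Lambda|=k|\tau-s|^{1/2}$, so the term containing
$D_sF$ is $O(1/k)$. After the substitution $s=\tau-r/k^2$, the remaining term is
\[
-\frac12\int_0^{k^2\tau}
\E_k\big[FJ(s,\tau)\varphi_s\,e^{ik(X(\tau)-X(s))}\big]dr.
\]
Its integrand is bounded by $C(1+r)^{-2}$, again by Lemma \ref{phase}.

Fix $r$, and use the realization of Lemma \ref{cont}(i). The bounded variables
$FJ(s,\tau)\varphi_s$ converge almost surely to $F\varphi_\tau$, evaluated at the
limiting solution. Also,
\[
k(X(\tau)-X(s))-k(B(\tau)-B(s))\to0\quad\text{a.s.}
\]
Finally, $e^{ik(B(\tau)-B(s))}$ converges weakly in $L^2$ to its mean $e^{-r/2}$.
Indeed, for large $k$ it is independent of the initial paths and of the increments
of $B$ outside $[\tau-\varepsilon,\tau]$, and these generate the whole
$\sigma$-field as $\varepsilon\downarrow0$. Thus the integrand tends to
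$e^{-r/2}\E^{\rho,c,h}[F\varphi_\tau]$. Dominated convergence ends the proof. \epf

\begin{proposition}\label{P1}
For $j=1,2$, the set $\mathcal O_{j+1}(\mathcal K)$ lies in the closure of
$\mathcal O_j(\mathcal K)$.
\end{proposition}

\pf Let $h_0\in\mathcal O_{j+1}(\mathcal K)$. The expectations of the products
$\psi(\mathbf X_j)\varphi(X(\tau),X(\tau-\delta))$ determine the law of
$\mathbf X_{j+1}$. By Lemma \ref{cont}(i) and compactness, there are an open
neighbourhood $\mathcal U$ of $h_0$, a finite cover of $\mathcal K$ by compact
subsets $\mathcal K_l$, and pairs $(\psi_l,\varphi_l)$ such that
\[
(\E^{\rho^1,c,h}-\E^{\rho^2,c,h})
\big[\psi_l(\mathbf X_j)\varphi_l(X(\tau),X(\tau-\delta))\big]\neq0
\quad\text{for }h\in\mathcal U,\ (\rho^1,\rho^2,c)\in\mathcal K_l.
\]
Fix $l$, $h\in\mathcal U$ and $q\geq2$, and form $h_k$ with $\varphi_l$. Then
$h_k\in\mathcal O_j(\mathcal K_l)$ for large $k$. Otherwise Lemma \ref{read},
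applied along a convergent sequence of triples with equal laws, would contradict
the last display.

Now $\|h_k-h\|_{C^{q-1}}\to0$, and $q$ is arbitrary. So the open set
$\mathcal O_j(\mathcal K_l)$ is dense in $\mathcal U$. The same is then true of the
finite intersection $\mathcal O_j(\mathcal K)$. \epf

\section{From three times to the law of the segment}

We shall prove that $\mathcal O_3(\mathcal K)$ is dense. Fix
$h_0\in C_c^\infty(\R^2)$, an integer $q\geq3$ and $\eta>0$. We first build a
function $h_\infty$ with $\|h_\infty-h_0\|_{C^q}\leq\eta$ for which the law of
$\mathbf X_3$ determines $\rho$. This function does not belong to $\mathcal B$, and
it will be approximated afterwards.

\subsection{Construction of the perturbation}

\begin{lemma}\label{F}
For every $\varepsilon>0$ there are a compact interval $I$ with nonempty interior,
constants $c_*,C_*>0$, and functions $F_x$, $x\in I$, such that
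$F_x-f\in C_c^\infty(\R)$, $\|F_x-f\|_{C^q}\leq\varepsilon$ and
\begin{equation}\label{peak}
c_*\min(|y-x|^2,1)\leq F_x(x)-F_x(y)\leq C_*|y-x|^2;\quad y\in\R.
\end{equation}
\end{lemma}

\pf Take a nonnegative $\chi\in C_c^\infty(\R)$ with $\chi(0)=1$ and
$1-\chi(y)\geq\min(y^2,1)$. For small $\varepsilon'>0$, choose $y_0$ with
$f(y_0)>\sup f-\varepsilon'$. Then $f+\varepsilon'\chi(\cdot-y_0)$ attains its
supremum at some point $x_*$. The function
$F=f+\varepsilon'\chi(\cdot-y_0)+\varepsilon'\chi(\cdot-x_*)$ satisfies \eqref{peak}
with $x=x_*$. For $x$ in a small interval $I$ centred at $x_*$, put
\[
F_x(y)=F\big(y-(x-x_*)\chi(y-x)\big).
\]
The inner map sends $x$ to $x_*$ and has derivative in $[\frac12,2]$. Moreover,
$F_x\to F$ in $C^q$ as $x\to x_*$. \epf

Call $g$ an \emph{admissible step function} if $g=g_l\in I\cap\mathbb Q$ on
$[s_{l-1},s_l)$, where $0=s_0<\dots<s_L=\delta$ are rational multiples of $\delta$.
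Let $g^{(n)}$, $n\geq1$, list these functions with their partitions, each one
infinitely often. Put
\[
w(s)=e^{-\kappa(\delta-s)},\qquad z(s)=e^{-\kappa\delta}\int_0^s\cosh(\kappa r)\,dr,
\]
so that $z'=-\kappa z+w>0$. For the partition of $g^{(n)}$, define
\[
I_{n,l}=\big[\lambda_nz(s_{l-1})+\sqrt{\lambda_n},\
\lambda_nz(s_l)-\sqrt{\lambda_n}\big].
\]
We let $\lambda_n\uparrow\infty$ so fast that these intervals are nonempty, and that
their $1$-neighbourhoods are pairwise disjoint and lie to the right of $I$ and of the
$x$-projection of the support of $h_0$. Let $\chi_{n,l}$ be smooth, equal to $1$ on
$I_{n,l}$ and supported in its $1$-neighbourhood, with $C^q$ norm bounded by a
constant that depends only on $q$.

Next, take distinct points $x_j\neq x_*$ in the interior of $I$ which converge to its
centre $x_*$. Take smooth $\chi_j$ with pairwise disjoint supports in $I$, such that
$\chi_j=1$ near $x_j$. Let $\phi_j$ list a countable subset of $C_c^\infty(\R)$ which
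is dense in $C_0(\R)$, each element infinitely often. Define
\begin{equation}\label{hinf}
h_\infty(x,y)=h_0(x,y)+\sum_{n,l}\chi_{n,l}(x)\big(F_{g^{(n)}_l}-f\big)(y)
+\sum_j\varepsilon_j\chi_j(x)(x-x_j)_+^{q+1}\phi_j(y).
\end{equation}
If $\varepsilon$ in Lemma \ref{F} and the numbers $\varepsilon_j>0$ are small enough,
then the first sum has $C^q$ norm at most $\eta/2$, and the $C^q$ norms of the terms
of the second sum add up to at most $\eta/2$.

Until the end of Section 4.3, we fix $c\in\mathcal C$ and take $h=h_\infty$ in
\eqref{frozen}.

\subsection{The density of a segment}

Let $\rho\in\mathcal I$ and $\Theta=d\rho/d\OU_\pi$. Disintegrate with respect to the
endpoint $Y(\delta)=a$:
\[
\OU_\pi=\int Q_a\,da,\qquad Q_a=\int\pi(dy)\,p(y,a)\,\OU_{y,a},\qquad
\rho=\int\rho_a\,da,\qquad\rho_a=\Theta\,Q_a.
\]
Here $p$ is the Ornstein--Uhlenbeck transition density over time $\delta$, and
$\OU_{y,a}$ is the corresponding bridge. For almost every $a$ we have
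$\Theta\in L^2(Q_a)$. We consider only such $a$.

Under the normalized measure $Q_a$, the variable $Y(0)$ has Gaussian tails, because of
the factor $p(y,a)$. The path $Y$ is the sum of a smooth path, linear in $(Y(0),a)$,
and an independent Gaussian bridge $\zeta$, for which
\[
d\zeta=-\kappa\coth(\kappa(\delta-s))\,\zeta\,ds+dW,\qquad
\E[\zeta(s)^2]\leq C(\delta-s).
\]
Here $W$ is a Brownian motion, and $\kappa\coth(\kappa r)$ means $1/r$ if $\kappa=0$.
The drift of $\zeta$ is a Gaussian element of $L^{4/3}(0,\delta)$. By Fernique's
theorem,
\begin{equation}\label{bridge}
dY=\vartheta\,ds+dW,\quad\text{where }\|\vartheta\|_{4/3}
\text{ has exponential moments of all orders.}
\end{equation}
The same statement holds for the path under $\W_{a,a'}$.

Put
\[
G(s,x,y)=\int_0^xb(s,x',y)\,dx',\qquad U=\tfrac12(b_x+b^2).
\]
For a deterministic $\gamma\in L^4(0,\delta)$, define
\begin{align*}
S(\gamma,Y)&=\int_0^\delta G_y\,dY(s)+\int_0^\delta\big(G_s+\tfrac12G_{yy}+U\big)ds,\\
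D_a(\gamma)&=\int e^{-G(0,a,Y(0))-S(\gamma,Y)}\rho_a(dY),
\end{align*}
where the integrands of $S$ are evaluated at $(s,\gamma(s),Y(s))$. The functions $G$
and $c_1$ are only Lipschitz in time, but so are their first spatial derivatives,
locally uniformly. It\^o's formula applies to them, by mollification in time.

\begin{lemma}\label{dens}
The function $D_a$ is continuous on $L^4(0,\delta)$. If \eqref{frozen} is started from
the finite measure $\rho_a$, then $\gamma=X|_{[0,\delta]}$ has distribution
\begin{equation}\label{lawgamma}
e^{G(\delta,\gamma(\delta),a)}D_a(\gamma)\,\W_a(d\gamma).
\end{equation}
Moreover, $D_a\in L^2(\W_{a,a'})$ for almost every $a'$.
\end{lemma}

\pf The functions $G_y,G_{yy},G_s$ vanish at $x=0$ and are uniformly Lipschitz in $x$.
Also, $U\geq-C$ and $|U_x|\leq C(1+|x|)$. By \eqref{bridge} and H\"older's inequality,
$\gamma\mapsto S(\gamma,\cdot)$ is continuous in $Q_a$-measure on $L^4$, and
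\[
-S\leq-\int G_y\,dW+C(1+\|\gamma\|_4)(1+\|\vartheta\|_{4/3}),\qquad
\int G_y^2\,ds\leq C\|\gamma\|_4^2.
\]
So $e^{-S}$ is bounded in every $L^p(Q_a)$, $p<\infty$, on bounded sets of $\gamma$. It
is therefore continuous with values in $L^2(Q_a)$. Since $G(0,a,\cdot)$ is bounded and
$\Theta\in L^2(Q_a)$, the function $D_a$ is continuous.

Given $Y$, the law of $\gamma$ has density $\exp(\int b\,d\gamma-\frac12\int b^2ds)$ with
respect to $\W_a$. Under $Q_a\otimes\W_a$, the semimartingales $Y$ and $\gamma$ are
independent. By It\^o's formula for $G(s,\gamma(s),Y(s))$, the exponent equals
\[
G(\delta,\gamma(\delta),a)-G(0,a,Y(0))-S(\gamma,Y).
\]
(This is the integration by parts of robust filtering \cite{Cl}.) By independence, the
integral in $dY$ may be computed with $\gamma$ held fixed. Integrating against $\rho_a$
gives \eqref{lawgamma}.

By Lemma \ref{I}, the measure \eqref{lawgamma} has a square integrable density with
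respect to $\OU_a$. The density
\[
\frac{d\OU_a}{d\W_a}=\exp\Big(-\frac\kappa2\big(\gamma(\delta)^2-a^2-\delta\big)
-\frac{\kappa^2}2\|\gamma\|_2^2\Big)
\]
is bounded when $\gamma(\delta)$ is bounded. Hence $D_a^2$ is $\W_a$-integrable on each
set $\{|\gamma(\delta)|\leq r\}$, which gives the last claim. \epf

\subsection{Reading the density from the tails}

Let $\Gamma_n(\gamma)$ be the conditional expectation of $e^{\lambda_nX(2\delta)}$ given
$X|_{[0,\delta]}=\gamma$. Thus $\Gamma_n(\gamma)=\E[e^{\lambda_nZ(\delta)}]$, where
\[
dZ(s)=b(\delta+s,Z(s),\gamma(s))ds+dB(s),\qquad Z(0)=\gamma(\delta).
\]
This function does not depend on $\rho$.

\begin{lemma}\label{tail}
Fix $a,a'$ and an admissible step function $g$. Let $D\in L^2(\W_{a,a'})$ be a continuous
function on $L^4(0,\delta)$. Then, as $n\to\infty$ through the indices with $g^{(n)}=g$,
\[
\frac{\int\Gamma_nD\,d\W_{a,a'}}{\int\Gamma_n\,d\W_{a,a'}}\longrightarrow D(g).
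\]
\end{lemma}

\pf Write $\lambda=\lambda_n$ and $\W=\W_{a,a'}$. Constants may depend on $a,a'$ and on
$g$ with its partition, but not on $n$.

\emph{Step 1: the leading term.} The function $\beta=f+c+h_\infty$ is bounded, and
$Z(\delta)=w(0)a'+\int w\beta\,ds+\int w\,dB$. By the Cameron--Martin theorem,
$\Gamma_n(\gamma)$ equals, up to a factor independent of $\gamma$,
\begin{equation}\label{CM}
\E\Big[\exp\Big(\lambda\int_0^\delta
w(s)\,\beta\big(\delta+s,\lambda z(s)+\tilde Z(s),\gamma(s)\big)ds\Big)\Big].
\end{equation}
Here $d\tilde Z=(-\kappa\tilde Z+\beta)ds+dB$ and $\tilde Z(0)=a'$, with the same arguments
in $\beta$. In particular, $Z^*=\sup|\tilde Z|\leq C(1+\sup|B|)$. Write the exponent in
\eqref{CM} as
\[
\lambda\int_0^\delta w\,\big[c_0(\delta+s)+F_{g(s)}(g(s))\big]ds-V_n(\gamma)+R_n,
\]
where
\[
V_n(\gamma)=\lambda\int_0^\delta w\,\big[F_{g(s)}(g(s))-F_{g(s)}(\gamma(s))\big]ds.
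\]
We claim that, for every $p\geq1$,
\begin{equation}\label{rem}
\int\E[e^{p|R_n|}]\,d\W\leq e^{C_p\sqrt\lambda}.
\end{equation}
There are three contributions to $R_n$.
\begin{itemize}
\item For $s\in[s_{l-1},s_l)$, the bounded function $f+h_\infty-F_{g(s)}$ vanishes when
$\lambda z(s)+\tilde Z(s)\in I_{n,l}$. This holds outside a set of times of measure at most
$C(\sqrt\lambda+Z^*)/\lambda$. The contribution is at most $C(\sqrt\lambda+Z^*)$ in absolute
value.
\item The contribution of $c_2$ is at most
$C\lambda\int_0^\delta(1+(\lambda z(s)-Z^*)^+)^{-1/2}ds\leq C(\sqrt\lambda+Z^*)$.
\item For $\partial_xc_1$, put $v=w/z'$ and apply It\^o's formula to
$v(s)c_1(\delta+s,\lambda z+\tilde Z,\gamma)$ under $\mathbb P\otimes\W$. This gives
\[
\lambda\int w\,\partial_xc_1\,ds
=-\int v\,\partial_xc_1\,d\tilde Z-\int v\,\partial_yc_1\,d\gamma+O(1).
\]
The integrands on the right are bounded. By \eqref{bridge} for $\W$, each exponential moment
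of this expression is bounded uniformly in $\lambda$.
\end{itemize}
This proves \eqref{rem}. From now on we may replace $\Gamma_n$ by
$\tilde\Gamma_n=e^{-V_n}\E[e^{R_n}]$.

\emph{Step 2: the total mass.} Take a continuous, piecewise linear $\tilde g$ from $a$ to $a'$
which equals $g$ at distance more than $\lambda^{-1/2}$ from the partition points, and for which
\[
\lambda\|\tilde g-g\|_2^2+\|\tilde g'\|_2^2\leq C\sqrt\lambda.
\]
Use the upper bound in \eqref{peak}, the Cameron--Martin shift to $\tilde g$, and the symmetry of
the centred Brownian bridge $\zeta$. We get
\[
\int e^{-V_n/2}d\W\geq e^{-C\sqrt\lambda}\,\E[e^{-C\lambda\|\zeta\|_2^2}]
\geq e^{-C'\sqrt\lambda},
\]
since $\E[e^{-r^2\|\zeta\|_2^2/2}]=(r\delta/\sinh r\delta)^{1/2}$. By the Cauchy--Schwarz
inequality,
\[
\Big(\int e^{-V_n/2}d\W\Big)^2\leq\int\tilde\Gamma_n\,d\W\cdot\int\E[e^{-R_n}]\,d\W.
\]
Together with \eqref{rem}, this gives
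\begin{equation}\label{low}
\int\tilde\Gamma_n\,d\W\geq e^{-C\sqrt\lambda}.
\end{equation}

\emph{Step 3: concentration.} Let $[\gamma]$ be the H\"older seminorm of exponent $0.45$, and put
\[
A_n=\Big\{\int_0^\delta\min(|\gamma-g|^2,1)\,ds\leq\lambda^{-0.4},\quad
[\gamma]\leq\lambda^{0.26}\Big\}.
\]
For large $n$ and $\gamma\in A_n$, every time is within $2\lambda^{-0.4}$ of a time at which
$|\gamma-g|\leq1$. Hence $\|\gamma-g\|_\infty\leq C\lambda^{0.08}$, and
$\|\gamma-g\|_4^4\leq C\lambda^{0.32-0.4}\to0$. It follows that $\sup_{A_n}|D-D(g)|\to0$.

The lower bound in \eqref{peak} and Fernique's theorem give
$\int_{A_n^c}e^{-4V_n}d\W\leq C\exp(-\lambda^{0.52}/C)$. By H\"older's inequality and \eqref{rem},
\[
\int_{A_n^c}\tilde\Gamma_n|D-D(g)|\,d\W\leq\|D-D(g)\|_{L^2(\W)}
\Big(\int_{A_n^c}e^{-4V_n}d\W\Big)^{1/4}e^{C\sqrt\lambda}.
\]
Since $0.52>\frac12$, this is negligible compared with \eqref{low}. \epf

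\begin{proposition}\label{P2}
For $h=h_\infty$ and every $c\in\mathcal C$, the map $\rho\mapsto\Law(\mathbf X_3)$ is injective on
$\mathcal I$.
\end{proposition}

\pf Suppose that $\rho^1$ and $\rho^2$ give the same law of $\mathbf X_3$. They then give the same
$\sigma$-finite measures $\E[e^{\lambda_nX(2\delta)};X(0)\in da,X(\delta)\in da']$. By
\eqref{lawgamma}, for almost every $(a,a')$,
\[
\int\Gamma_nD^1_a\,d\W_{a,a'}=\int\Gamma_nD_a^2\,d\W_{a,a'}\quad\text{for all }n.
\]
By Lemmas \ref{dens} and \ref{tail}, for almost every $a$ we have $D_a^1(g)=D_a^2(g)$ for all
admissible $g$. Fix such an $a$.

For an interval $J=[s,s']$ and $x\in I$, put
\[
\Phi_J(x,Y)=\exp\Big(G(s,x,Y(s))-G(s',x,Y(s'))-\int_JU(r,x,Y(r))\,dr\Big).
\]
By It\^o's formula, $e^{-S(g,Y)}=\prod_l\Phi_{J_l}(g_l,Y)$, where $J_l=[s_{l-1},s_l]$. The map
$x\mapsto\Phi_J(x,\cdot)$ is continuous from $I$ into $C_b(\mathbf C)$ with the supremum norm. Let
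$\mathcal V_J$ be the closed linear span of its range. Then the finite signed measure
\[
\nu=e^{-G(0,a,Y(0))}(\rho_a^1-\rho_a^2)
\]
annihilates all products $\prod_lv_l$ with $v_l\in\mathcal V_{J_l}$, for every admissible partition.

We now use the last sum in \eqref{hinf}. Near $x_j$, the map $x\mapsto\Phi_J(x,\cdot)$ is smooth from
each side, and its one-sided derivatives belong to $\mathcal V_J$. The functions $G$ and $b^2$ are
$C^q$ in $x$. The function $b_x$ is $C^{q-1}$, and its $q$-th derivative jumps at $x_j$ by
$(q+1)!\,\varepsilon_j\phi_j(y)$. The jump of $\partial_x^q\Phi_J$ at $x_j$ is therefore
\[
-\tfrac12(q+1)!\,\varepsilon_j\,\Phi_J(x_j,Y)\int_J\phi_j(Y(r))\,dr\ \in\ \mathcal V_J.
\]
Divide by the constant and let $j\to\infty$ with $\phi_j$ fixed. By density,
\[
\Phi_J(x_*,Y)\int_J\phi(Y(r))\,dr\in\mathcal V_J\quad\text{for all }\phi\in C_0(\R).
\]

Since $\prod_l\Phi_{J_l}(x_*,\cdot)=\Phi_{[0,\delta]}(x_*,\cdot)$, the measure
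$\nu'=\Phi_{[0,\delta]}(x_*,\cdot)\,\nu$ annihilates every product of integrals
$\int_J\phi(Y(r))dr$ over disjoint intervals with endpoints in $\delta\mathbb Q$. Divide by the lengths
and shrink the intervals to distinct points. We see that all finite-dimensional marginals of $\nu'$
vanish, so $\nu'=0$. The weights are strictly positive. Hence $\rho_a^1=\rho_a^2$ for almost every $a$,
and $\rho^1=\rho^2$. \epf

\subsection{The main theorem}

\begin{theorem}[Frozen equation]\label{T0}
There is a dense $G_\delta$ set $\mathcal H\subset\mathcal B$, depending only on $\delta,\kappa,f$ and
$(K_j)$, such that for all $h\in\mathcal H$ and $c\in\mathcal C$ the map
$\rho\mapsto\Law(X(2\delta))$ given by \eqref{frozen} is injective on $\mathcal I$.
\end{theorem}

\pf Let $d$ metrize weak convergence, and let $\mathcal K^{(n)}$ be the compact set of triples in
$\mathcal I_n\times\mathcal I_n\times\mathcal C_n$ with $d(\rho^1,\rho^2)\geq1/n$.

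By Proposition \ref{P2}, $h_\infty$ separates $\mathcal K^{(n)}$ at level $3$. Keep finitely many terms
of both sums in \eqref{hinf}, and mollify those of the second sum. This produces functions
$h_k\in C_c^\infty(\R^2)$ with $\|h_k-h_0\|_{C^q}\leq\eta$ and $h_k\to h_\infty$ locally uniformly. By
Lemma \ref{cont}(ii), $h_k\in\mathcal O_3(\mathcal K^{(n)})$ for large $k$.

The space $C_c^\infty(\R^2)$ is dense in $\mathcal B$, and $h_0,q,\eta$ were arbitrary. So
$\mathcal O_3(\mathcal K^{(n)})$ is dense. By Proposition \ref{P1}, the open set
$\mathcal O_1(\mathcal K^{(n)})$ is dense as well. By Baire's theorem we may take
$\mathcal H=\bigcap_n\mathcal O_1(\mathcal K^{(n)})$. \epf

We return to \eqref{main}. Its coefficients are Lipschitz, so Picard iteration gives existence,
pathwise uniqueness and uniqueness in law, cf.\ \cite[Section 3]{AO}.

\begin{theorem}[The marginals determine the law of the path]\label{T}
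Suppose that Assumption \ref{A} holds. There is a dense $G_\delta$ set $\mathcal H\subset\mathcal B$
with the following property. Let $h\in\mathcal H$ and $t\geq3\delta$. Let $X^1,X^2$ solve \eqref{main},
with arbitrary initial segments as in Section 1, and let $M^1,M^2$ be their marginal laws.
\begin{description}
\item[(i)] If $M^1(s)=M^2(s)$ for all $s\in[t-3\delta,t]$, then $X^1$ and $X^2$ have the same law on
$[t-3\delta,\infty)$.
\item[(ii)] If $c$ does not depend on $(m,\bar m)$ and $M^1(t)=M^2(t)$, then $X^1$ and $X^2$ have the
same law on $[0,\infty)$.
\end{description}
\end{theorem}

\pf Let $K_j\geq1$ bound the spatial $C^j$ norms of $c_0,c_1,c_2$, and take $\mathcal H$ from Theorem
\ref{T0}. If $b(s)$ is the drift of a solution, It\^o's formula gives
\[
\frac d{ds}\widehat{M(s)}(y)=\E\big[\big(-iy\,b(s)-\tfrac12y^2\big)e^{-iyX(s)}\big].
\]
So $s\mapsto M(s)$ is Lipschitz on $[0,t]$ for $\|\cdot\|_{\mathcal M}$, and $s\mapsto M_s$ is Lipschitz
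on $[\delta,t]$.

Put $t_0=t-2\delta\geq\delta$. In both cases (i) and (ii), the function
\[
(s,x,y)\mapsto c\big(t_0+s,x,y,M^i(t_0+s),M^i_{t_0+s}\big);\quad s\in[0,2\delta],
\]
is the same for $i=1,2$, and it belongs to $\mathcal C$. The processes $X^i(t_0+\cdot)$ solve
\eqref{frozen} with this coefficient. Their initial laws belong to $\mathcal I$ by Lemma \ref{I}. Since
$M^1(t)=M^2(t)$, these initial laws coincide by Theorem \ref{T0}. By uniqueness in law, $X^1$ and $X^2$
have the same law on $[t-3\delta,\infty)$. This proves (i).

In case (ii), it follows that $M^1(t')=M^2(t')$ for $t'=\max(t-\delta,3\delta)$. We repeat the argument
at $t'$, and reach the time $3\delta$ after finitely many steps. \epf

\begin{example}\label{E}\rm
(i) \emph{The perturbation cannot be omitted.} Take the drift $\sin(x-y)$, with $h=0$, and fix $t>0$. Let
$X^A,X^B$ start from $\xi^A(s)=0$ and $\xi^B(s)=s$, and let $m^A,m^B$ be their laws at time $t$. Their
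drifts differ on $[0,\delta]$, so their path laws differ. If $m^A=m^B$, this is already a counterexample
to the conclusion of (ii). Otherwise, take independent variables $\zeta^A\sim m^A$ and $\zeta^B\sim m^B$.
Then $X^A+\zeta^B$ and $X^B+\zeta^A$ are solutions. They have the same law $m^A*m^B$ at time $t$, and
different laws at time $0$.

(ii) \emph{The noise cannot be omitted.} Consider $x'(t)=b(x(t),x(t-\delta))$, with $b$ smooth and
Lipschitz and $b_y\neq0$ at some point. Take the affine initial segments with $(\xi(0),\xi(-\delta))$ in a
small disc around that point. They give distinct pairs $(x(0),x'(0))$, and so distinct solutions. But
$x(t)$ is a continuous real function on the disc, and cannot be injective.
\end{example}

\section{Applications}

In Sections 5.1 and 5.2, Assumption \ref{A} holds and $h\in\mathcal H$.

\subsection{A closed Fokker--Planck equation}

Let $b$ be the full drift of \eqref{main}, and let $t\geq3\delta$. By Theorem \ref{T}, the law of
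$(X(t),X(t-\delta))$ is a function $\Pi_t$ of $\mathbf M_t=\{M(s)\}_{s\in[t-3\delta,t]}$. This function is
the same for all initial segments. Thus every solution satisfies, for $\phi\in C_c^\infty(\R)$, the closed
equation
\[
\frac d{dt}\langle M(t),\phi\rangle=\tfrac12\langle M(t),\phi''\rangle
+\int_{\R^2}b(t,x,y,M(t),M_t)\,\phi'(x)\,\Pi_t[\mathbf M_t](dx,dy).
\]
Without mean-field terms, the memory disappears from this equation altogether.

\begin{corollary}
Suppose that $c=c(x,y)$. Let $\mathcal D$ be the convex set of all laws $M(3\delta)$ of solutions of
\eqref{main}. There is a semigroup $(T_r)_{r\geq0}$ of injective affine maps of $\mathcal D$ into itself
such that
\[
M(t+r)=T_rM(t)\quad\text{for every solution, all }t\geq3\delta\text{ and all }r\geq0.
\]
\end{corollary}

\pf By time homogeneity, $M(t)\in\mathcal D$ for $t\geq3\delta$. Put $T_rM(3\delta)=M(3\delta+r)$. Theorem
\ref{T}(ii), used at the times $3\delta$ and $3\delta+r$, shows that $T_r$ is well defined and injective.
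It is affine because $M(t)$ is affine in $\Law(\xi)$. The other claims follow by a shift of time. \epf

\subsection{Control and estimation from snapshots}

Suppose that the process is controlled from a time $t\geq3\delta$ on. Let the controlled equation be well
posed, and let its coefficients and the rewards be deterministic functions of time, of $X_s$, of
$\Law(X_s)$ and of the control. Let the admissible controls be a prescribed family of nonanticipating
functionals of $X_t$ and of the later noise. This allows partial information.

The performance of each control is then a function of $\Law(X_t)$. By Theorem \ref{T}, the value and the
set of optimal controls are functions of $\mathbf M_t$. They are functions of $M(t)$ alone if $c$ does not
involve the law. In that case we also have the following.

\begin{corollary}
Suppose that $c$ does not depend on $(m,\bar m)$. Let $X$ solve \eqref{main}, let $t\geq3\delta$, and let
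$\rho$ be the law of $Y=X|_{[t-3\delta,t-2\delta]}$.
\begin{description}
\item[(i)] The variables $\E[\phi(X(t))\,|\,Y]$, $\phi\in C_c^\infty(\R)$, are dense in $L^1(\sigma(Y))$.
\item[(ii)] Given $n$ with $\rho\in\mathcal I_n$, there is a strongly consistent estimator of $\rho$, for
the weak topology, based on independent samples of $X(t)$ alone.
\end{description}
\end{corollary}

\pf (i) Suppose that $|\Psi|\leq\frac12$ and that $\Psi(Y)$ is orthogonal to all these variables. Letting
$\phi\to1$ gives $\int\Psi\,d\rho=0$. The probability $(1+\Psi)\rho$ belongs to $\mathcal I$, because it is
at most $2\rho$ and its time-zero marginal is at least half that of $\rho$. It produces the same law at
time $t$ as $\rho$. So $\Psi=0$ $\rho$-a.e., by Theorem \ref{T0}. The Hahn--Banach theorem gives the claim.

(ii) Minimize over $\mathcal I_n$ the $\|\cdot\|_{\mathcal M}$-distance between the resulting law at time
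$t$ and the empirical measure of the samples. The empirical measure converges almost surely to $M(t)$. The
map from $\mathcal I_n$ to the law at time $t$ is a continuous injection on a compact set, so its inverse
is continuous. \epf

\subsection{A linear equation with memory}

Unbounded delayed feedback is excluded by Assumption \ref{A}. We therefore treat separately the dynamics of
the linear-quadratic example of \cite{AO}, here with mean-field forcing:
\begin{equation}\label{lin}
\begin{array}{ll}
dX(t)&=\big[\alpha X(t)+\theta\int_0^\delta X(t-s)\mu(ds)+b_0(t,M(t),M_t)\big]dt\\[3pt]
&\quad+\,\sigma_0(t,M(t),M_t)dB(t)+\int_{\R\setminus\{0\}}\gamma_0(t,M(t),M_t,\zeta)\tilde N(dt,d\zeta).
\end{array}
\end{equation}
Here $\tilde N$ is an independent compensated Poisson random measure. The coefficients
$b_0,\sigma_0,\gamma_0$ are deterministic, measurable, bounded, and uniformly Lipschitz in $(m,\bar m)$.
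For $\gamma_0$ this is understood in $L^2$ of the L\'evy measure.

\begin{theorem}\label{L}
Let $\mu$ be a finite signed measure on $[0,\delta]$ which is not concentrated at $0$. For Lebesgue almost
every $(\alpha,\theta)\in\R^2$, the following holds. Let $X^1,X^2$ solve \eqref{lin}, with continuous
initial segments independent of the noise such that $\E[e^{\varepsilon\sup|\xi^i|}]<\infty$ for some
$\varepsilon>0$. If $M^1(t)=M^2(t)$ for all $t\geq-\delta$, then $X^1$ and $X^2$ have the same law on
$[0,\infty)$.
\end{theorem}

\pf We may assume $\theta\neq0$. The entire function $\tilde\mu(z)=\int e^{-zs}\mu(ds)$ is nonconstant and
bounded on the imaginary axis, so it is not a polynomial. The characteristic roots are the solutions of
$z=\alpha+\theta\tilde\mu(z)$.

\emph{Step 1: for almost every $(\alpha,\theta)$, the roots are simple and linearly independent over
$\mathbb Q$.} A multiple root solves $\theta\tilde\mu'(z)=1$. For each $\theta$, this allows only countably
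many $\alpha$.

Simple roots extend to analytic branches on rational boxes of parameters, and there are countably many such
branches. An integer relation between branches holds either on a null set or identically. Suppose that
$\sum_{j=1}^pn_jz_j\equiv0$ on a box, with pairwise distinct $z_j$ and nonzero integers $n_j$. We use the
classical argument for the converse of Abel's theorem, see \cite{Gr}. Implicit differentiation gives
$z\,\partial_\alpha z=(\alpha\partial_\alpha+\theta\partial_\theta)z$. Hence the sums $P_k=\sum_jn_jz_j^k$
satisfy
\[
\partial_\alpha P_{k+1}=\tfrac{k+1}k(\alpha\partial_\alpha+\theta\partial_\theta)P_k;\quad k\geq1.
\]
Since $P_0$ is constant and $P_1=0$, every $P_k$ is a polynomial in $\alpha$.

Fix $\theta$, and write $\prod_j(Z-z_j)=Z^p+\sum_{i<p}r_iZ^i$. Then $\sum_{i<p}r_iP_{i+l}=-P_{p+l}$ for
$0\leq l<p$. The determinant of this system is $\prod_jn_j\prod_{i<j}(z_i-z_j)^2\neq0$, so the $r_i$ are
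rational in $\alpha$. Thus $Q(z_1(\alpha),\alpha)=0$ for some nonzero polynomial $Q$. As $z_1$ is not
constant, we get $Q(z,z-\theta\tilde\mu(z))\equiv0$. An entire algebraic function is a polynomial, and we
have reached a contradiction.

\emph{Step 2: moments.} Fix parameters as in Step 1. Write $X^i=x^{\xi^i}+Z^i$, where $x^\xi$ solves the
homogeneous deterministic equation. Since $M^1=M^2$, the processes $Z^i$ have the same law, and $Z^i$ is
independent of $\xi^i$. The variable $Z^i(t)$ is infinitely divisible, so its characteristic function has
no zeros. Hence $x^{\xi^1}(t)$ and $x^{\xi^2}(t)$ have the same law for every $t$.

By the spectral decomposition \cite[Chapter 7]{HL}, there are bounded linear functionals $\ell_z$, indexed
by the roots and with $\ell_{\bar z}=\overline{\ell_z}$, such that
\[
x^\xi(t)=\sum_{\mathrm{Re}\,z>-R}\ell_z(\xi)e^{zt}+O(e^{-Rt}\sup|\xi|)
\]
whenever no root has real part $-R$. The sum is finite. Take the $k$-th power and the expectation, with $R$
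arbitrarily large. By Step 1, different multisets of $k$ roots have different sums. So the function
$t\mapsto\E[x^\xi(t)^k]$ determines every moment $\E[\ell_{z_1}(\xi)\cdots\ell_{z_k}(\xi)]$. By exponential
integrability, the sequences $(\ell_z(\xi^i))_z$, $i=1,2$, have the same law.

\emph{Step 3: the sequence $(\ell_z(\xi))_z$ determines $x^\xi$ on $[0,\infty)$.} Suppose that all
$\ell_z(\xi)$ vanish. Then $x^\xi$ decays faster than every exponential. By Henry's theorem \cite{He}, such
a solution vanishes for large $t$. Put $x_+=x^\xi\mathbf 1_{[0,\infty)}$ and
$\delta'=\max\operatorname{supp}\mu>0$. The distribution $x_+'-\alpha x_+-\theta\mu*x_+$ is supported in
$[0,\delta']$. It is the convolution of $x_+$ with a distribution whose support ends at $\delta'$. By
Titchmarsh's theorem, the right endpoints of compact supports add under convolution. Hence $x_+=0$.

By linearity, $x^\xi|_{[0,\infty)}$ is a function of $(\ell_z(\xi))_z$. By Lusin's separation theorem, this
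function can be taken to be Borel. Step 2 now shows that $x^{\xi^1}$ and $x^{\xi^2}$ have the same law on
$[0,\infty)$, and so do $X^1$ and $X^2$. \epf

\begin{example}\rm
For a linear equation with a pointwise delay, no finite window is enough. Consider
$dX=[\alpha X(t)+\theta X(t-\delta)]dt+dB$ with $\theta\neq0$. For $n\geq1$ and
$\phi\in C_c^\infty(-\delta,0)$, the function
\[
x_\phi(t)=e^{\alpha t}\sum_{j=0}^n(\theta e^{-\alpha\delta})^j\phi^{(n-j)}(t-j\delta)
\]
solves the homogeneous equation on $[0,n\delta]$. If $\phi,\psi$ are nonzero and have disjoint supports,
then $x_\phi x_\psi=0$. Choose the initial segment by a fair coin, first between $0$ and $x_\phi+x_\psi$, and
then between $x_\phi$ and $x_\psi$. The two solutions have the same marginals on $[-\delta,n\delta]$, but
different covariances on $[0,\delta]^2$.
\end{example}

\end{document}
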